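\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbf{B}}

\begin{document}

\begin{center}
{\large \bf Sharp comparison inequalities for sums of independent Banach space valued
random variables, with and without symmetry}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $\varphi$ and $\psi$ be increasing homeomorphisms of $[0,\infty)$ with
$\psi/\varphi$ nondecreasing, and put $a_n=\varphi(n)$, $b_n=\psi(n)$. For independent random variables
$V_i$ in a real separable Banach space, put $T_i=\varphi(\psi^{-1}(\|V_i\|))V_i/\|V_i\|$. Li, Liang, and
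Rosalsky bounded the tail of $\|\sum_{i\le n}V_i\|/b_n$ at a level $t$ by four times that of
$\|\sum_{i\le n}T_i\|/a_n$ plus a remainder, assuming that the $V_i$ are symmetric. We remove this
assumption and determine how far the level must then be raised. After the sum of the $V_i$ is centered
at truncated means, $t$ becomes $3t/2$ if the truncated $T_i$ have mean zero, $3t$ if the $V_i$ are
identically distributed, and an explicit function of $t$ and the truncated means in general. These
bounds allow an additional $\epsilon(1+t)$ in the level, $0<\epsilon\le1$, and carry a factor
$40/\epsilon$ on the right-hand side. The numbers $3/2$ and $3$ and the order $1/\epsilon$ are optimal
over the class of Banach spaces. For symmetric $V_i$ we obtain the optimal factor $2$, uniformly in
$n$, and with no remainder when $t\le 1$. Comparison theorems for laws of large numbers follow.

\vskip 0.3cm

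\noindent {\bf Running Head}: Sharp comparison inequalities

\section{Introduction and the main results}

The following notation is used throughout. Random variables take values in a real separable Banach
space $(\BB,\|\cdot\|)$, and their expectations are Bochner integrals. By $\{R_n;~n\ge1\}$ we denote
independent random signs with mean zero, independent of all other random variables, and i.i.d.\ means
independent and identically distributed. Call a pair $(\varphi,\psi)$ of continuous, strictly
increasing functions on $[0,\infty)$ {\it admissible} if
\begin{equation}\label{adm}
\varphi(0)=\psi(0)=0,\qquad \lim_{s\to\infty}\varphi(s)=\infty,\qquad
\psi/\varphi~\mbox{is nondecreasing on}~(0,\infty).
\end{equation}
Given such a pair and positive numbers $s_n$, let $a_n=\varphi(s_n)$ and $b_n=\psi(s_n)$; the usual
choice is $s_n=n$. Define the bijection $J$ of $\BB$ by $J(0)=0$ and
$J(x)=\varphi(\psi^{-1}(\|x\|))x/\|x\|$ for $x\neq0$. For independent $\BB$-valued random variables
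$\{V_n;~n\ge1\}$ write
\[
T_i=J(V_i),\qquad S_n=\sum_{i=1}^nV_i,\qquad U_n=\sum_{i=1}^nT_i,\qquad M_n=\max_{i\le n}\|V_i\|.
\]

Inequalities between the tails of $S_n/b_n$ and $U_n/a_n$ carry limit theorems from one norming
sequence to another. Li, Liang, and Rosalsky (2017a, Theorem 1.1) proved that, for symmetric $V_i$,
$s_n=n$, and $t\ge0$,
\begin{equation}\label{LLR}
\PP(\|S_n\|>tb_n)\le 4\PP(\|U_n\|>ta_n)+\sum_{i=1}^n\PP(\|V_i\|>b_n);
\end{equation}
see also Li and Liang (2015). They applied \eqref{LLR} to the weak law of large numbers and, in Li,
Liang, and Rosalsky (2017b), to the strong law. The proof rests on Kahane's contraction principle
(Kahane (1985); Ledoux and Talagrand (1991, Theorem 4.4)), which is where symmetry enters.

Contraction principles without symmetry are known in some situations. Montgomery-Smith (1993,
Corollary 5) treats i.i.d.\ summands with nonrandom multipliers, with an unspecified constant in the
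level. Khribch and Ch\'erief-Abdellatif (2026) treat convex functions of sums of fixed vectors with
centered real coefficients under a tail bound. In \eqref{LLR}, however, each multiplier depends on the
random vector that it multiplies. For such multipliers the standard method is to symmetrize, contract,
and desymmetrize (Ledoux and Talagrand (1991, Lemma 6.3)), which multiplies the level by $4$ for
centered summands. Our principal result, Theorem 1.2, extends \eqref{LLR} to arbitrary independent
summands and replaces this $4$ by the optimal value $3/2$. We first give the sharp form of
\eqref{LLR} under its original hypothesis.

\begin{theorem}
Let $(\varphi,\psi)$ be admissible and let the $V_n$ be independent and symmetric. For arbitrary
$t_n\in[0,\infty]$ put
\[
A_n=\{\|S_n\|>t_nb_n\}~~\mbox{if}~t_n\le1,\qquad
A_n=\{\|S_n\|>t_nb_n,~M_n\le b_n\}~~\mbox{if}~t_n>1.
\]
Then
\begin{equation}\label{unif}
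\PP\Big(\bigcup_{n\ge1}A_n\Big)\le 2\PP\big(\|U_n\|>t_na_n~\mbox{for some}~n\ge1\big).
\end{equation}
In particular, for $n\ge1$ and $t\ge0$,
\begin{equation}\label{sym}
\PP(\|S_n\|>tb_n)\le2\PP(\|U_n\|>ta_n)+I\{t>1\}\,\PP(M_n>b_n).
\end{equation}
\end{theorem}

Without symmetry the sums have to be centered. Fix $n$ and set
\[
D_n=\frac1{b_n}\max_{k\le n}\Big\|S_k-\sum_{i=1}^k\EE\big(V_iI\{\|V_i\|\le b_n\}\big)\Big\|,\qquad
\mu_i=\frac1{a_n}\EE\big(T_iI\{\|T_i\|\le a_n\}\big),
\]
\begin{equation}\label{mrho}
m=\Big\|\sum_{i=1}^n\mu_i\Big\|,\qquad
\rho=\max_{\sigma_i=\pm1}\Big\|\sum_{i=1}^n\sigma_i\mu_i\Big\|,\qquad
\kappa(t,m,\rho)=2t-\frac{((t-m)^+)^2}{2t}+\rho.
\end{equation}
Thus $\kappa(t,m,\rho)=3t/2$ when all the $\mu_i$ vanish.

\begin{theorem}
Let $(\varphi,\psi)$ be admissible, let $V_1,\dots,V_n$ be independent, and let $t>0$ and
$0<\epsilon\le1$.

{\bf (i)}~~With no further assumption,
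\begin{equation}\label{gen}
\PP\big(D_n>\kappa(t,m,\rho)+\epsilon(1+t)\big)\le
\frac{40}{\epsilon}\Big\{\PP(\|U_n\|>ta_n)+\PP(M_n>b_n)\Big\}.
\end{equation}

{\bf (ii)}~~If the $V_i$ are i.i.d., then
\begin{equation}\label{iid}
\PP\big(D_n>3t+\epsilon(1+t)\big)\le
\frac{40}{\epsilon}\Big\{\PP(\|U_n\|>ta_n)+\PP(M_n>b_n)\Big\}.
\end{equation}

{\bf (iii)}~~If the $V_i$ are i.i.d.\ and $\beta_n=n\EE(T_1I\{\|T_1\|\le a_n\})$, then for $y>0$,
\begin{align}
&\PP\Big(D_n>t+\epsilon(1+t)+\frac{ym}{\sqrt n}\Big)\notag\\
&\qquad\le\frac{40}{\epsilon}\Big\{\PP(\|U_n-\beta_n\|>ta_n)+\PP(M_n>b_n)+e^{-n\epsilon^2/100}\Big\}
+2e^{-2y^2}.\label{near}
\end{align}
\end{theorem}

Part (iii) says that, for i.i.d.\ summands with $m/\sqrt n$ small, the level in \eqref{LLR} is almost
preserved if both sums are centered and exponentially small errors are allowed. The numbers $40$ and
$100$ have not been optimized. The next theorem shows which features of
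\eqref{sym}, \eqref{gen}, and \eqref{iid} cannot be improved.

\begin{theorem}
In {\bf (i)}--{\bf (iii)} let $\varphi(s)=s^r$ and $\psi(s)=s^{r(1+\theta)}$ for any fixed $r,\theta>0$.

{\bf (i)}~~For $\BB=\mathbb R$, the factor $2$ in \eqref{sym} cannot be lowered, even if
$M_n\le b_n$ almost surely (a.s.). For each $t>1$, the coefficient $1$ of $\PP(M_n>b_n)$ cannot be
lowered.

{\bf (ii)}~~Let $t\ge1$, $0\le m<t$, $\rho\ge m$, and $\kappa'<\kappa(t,m,\rho)$. There are $n$ and
independent $c_0$-valued $V_1,\dots,V_n$ with these values of $m$ and $\rho$ such that
$\PP(D_n>\kappa')>0$, while the right-hand side of \eqref{gen} is zero.

{\bf (iii)}~~Let $\kappa'<3$ and $C<\infty$. There are $n$ and i.i.d.\ $c_0$-valued $V_1,\dots,V_n$
such that $M_n\le b_n$ a.s.\ and $\PP(D_n>\kappa')>C\,\PP(\|U_n\|>a_n)$.

{\bf (iv)}~~Let $0<\epsilon\le1/48$. Any factor that can replace $40/\epsilon$ in \eqref{gen} for all
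admissible pairs and $\BB=c_0$ is at least $1/(32\epsilon)$.
\end{theorem}

\begin{remark}
For a single $n$, the factor $2$ with the remainder of \eqref{LLR} already follows from Kahane's
principle if the truncation is absorbed into the multipliers. What Theorem 1.1 adds is the uniformity
in $n$ and the absence of a remainder for $t\le1$. For example, taking $t=1$ and varying $s_n$ in
\eqref{sym} gives, for symmetric $V_i$,
\[
\PP\Big(\Big\|J\Big(\sum_{i=1}^nV_i\Big)\Big\|>u\Big)\le
2\PP\Big(\Big\|\sum_{i=1}^nJ(V_i)\Big\|>u\Big),\qquad u>0.
\]
\end{remark}

Section 2 contains the proofs. Section 3 applies the inequalities to laws of large numbers.

\section{Proofs of Theorems 1.1--1.3}

Two classical facts will be used. For independent symmetric $Y_1,\dots,Y_n$, L\'evy's inequalities
(Ledoux and Talagrand (1991, Proposition 2.3)) bound both $\PP(\max_k\|\sum_{i\le k}Y_i\|>t)$ and
$\PP(\max_i\|Y_i\|>t)$ by $2\PP(\|\sum_{i\le n}Y_i\|>t)$. For partial sums $Z_k$ of independent mean
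zero random variables, Doob's inequality for the submartingale $(\|Z_k\|-l)^+$ gives
\begin{equation}\label{doob}
\PP\Big(\max_{k\le n}\|Z_k\|>l+s\Big)\le\frac1s\,\EE(\|Z_n\|-l)^+,\qquad l\ge0,~s>0.
\end{equation}

We need four lemmas. The first is the main new step. It replaces symmetrization by a coupling with two
copies of the summand that carry unequal weights.

\begin{lemma}
Let $X$ be an integrable $\BB$-valued random variable, let $\alpha$ be a $[0,1]$-valued random variable
that may depend on $X$, and let $0\le\lambda\le1/2$. On an extension of the probability space there are
$X'$ and $X''$, each distributed as $X$, such that
\begin{equation}\label{coup}
\EE\big[(1+\lambda^2)X'-(1-\lambda)^2X''\,\big|\,X,\alpha\big]
=\alpha X-\EE(\alpha X)+(2\lambda+\EE\alpha-\alpha)\EE X.
\end{equation}
\end{lemma}

\noindent{\it Proof}~~Let $\nu$ be the law of $(X,\alpha)$ and let $\bar\alpha=\EE\alpha$. For points
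$z=(x,u)$ and $z'=(x',u')$ of $\BB\times[0,1]$ put
\[
K(z,z')=2\lambda+\bar\alpha-u-u'.
\]
This function is symmetric, and $\int K(z,z')\nu(dz')=2\lambda-u$. Since $u\le1$, convexity in $u'$
shows that its negative part satisfies
\[
K^-(z,z')\le(1+u'-\bar\alpha-2\lambda)^+\le
u'(2-2\lambda-\bar\alpha)+(1-u')(1-2\lambda-\bar\alpha)^+.
\]
The integral of the last expression with respect to $\nu(dz')$ is $\bar\alpha(2-2\lambda-\bar\alpha)$
if $\bar\alpha\ge1-2\lambda$, and is $1-2\lambda$ otherwise. Both numbers are at most $(1-\lambda)^2$.
Hence
\[
g(z)=(1-\lambda)^2-\int K^-(z,z')\nu(dz')\ge0.
\]
Put $H(z,z')=g(z)g(z')/\int g\,d\nu$, or $H=0$ if $\int g\,d\nu=0$. With $\delta_z$ the unit mass at
$z$, define
\[
Q'(z,dz')=\frac{u\,\delta_z(dz')+(K^++H)(z,z')\nu(dz')}{1+\lambda^2},\qquad
Q''(z,dz')=\frac{(K^-+H)(z,z')\nu(dz')}{(1-\lambda)^2}.
\]
For $\nu$-almost every $z$, the second numerator has mass $(1-\lambda)^2$. The first therefore has mass
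$u+(2\lambda-u)+(1-\lambda)^2=1+\lambda^2$. So $Q'$ and $Q''$ are probability kernels. The measures
$\nu(dz)Q'(z,dz')$ and $\nu(dz)Q''(z,dz')$ are symmetric in $(z,z')$, and hence their second marginals
equal $\nu$.

Given $(X,\alpha)=z$, draw one point from $Q'(z,\cdot)$ and one from $Q''(z,\cdot)$, and let $X'$ and
$X''$ be their $\BB$-components. Both have the law of $X$. The terms containing $H$ cancel on the
left-hand side of \eqref{coup}, which therefore equals
\[
ux+\int K(z,z')x'\,\nu(dz')=ux+(2\lambda+\bar\alpha-u)\EE X-\EE(\alpha X).\qquad\Box
\]

\begin{lemma}
Let $(X_i,\alpha_i)$, $i\le n$, be independent pairs as in Lemma 2.1. Put
\[
W=\sum_{i=1}^nX_i,\qquad Z=\sum_{i=1}^n\big(\alpha_iX_i-\EE(\alpha_iX_i)\big),
\]
and define $m$ and $\rho$ by \eqref{mrho} with $\mu_i=\EE X_i$. Then, for $t>0$,
\begin{equation}\label{hinge}
\EE\big(\|Z\|-\kappa(t,m,\rho)\big)^+\le2\,\EE(\|W\|-t)^+.
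\end{equation}
If every $X_i$ has mean zero, then also $\|Z\|_{L^p(\BB)}\le\frac32\|W\|_{L^p(\BB)}$ for
$1\le p\le\infty$.
\end{lemma}

\noindent{\it Proof}~~Carry out the construction of Lemma 2.1 independently for each $i$, with the same
$\lambda$. Then $W'=\sum_iX_i'$ and $W''=\sum_iX_i''$ both have the law of $W$. Let $\mathcal G$ be the
$\sigma$-algebra generated by the pairs $(X_i,\alpha_i)$. Summing \eqref{coup} gives
\begin{equation}\label{rep}
Z=\EE\big[(1+\lambda^2)W'-(1-\lambda)^2W''\,\big|\,\mathcal G\big]
-2\lambda\sum_{i=1}^n\mu_i+\sum_{i=1}^n(\alpha_i-\EE\alpha_i)\mu_i.
\end{equation}
Since $|\alpha_i-\EE\alpha_i|\le1$, the last sum has norm at most $\rho$, by convexity. Choose
$\lambda=(t-m)^+/(2t)$. Then
\[
\big(1+\lambda^2+(1-\lambda)^2\big)t+2\lambda m+\rho
=2t-2\lambda(t-m)+2\lambda^2t+\rho=\kappa(t,m,\rho),
\]
and so
\[
\big(\|Z\|-\kappa(t,m,\rho)\big)^+\le
\EE\big[(1+\lambda^2)(\|W'\|-t)^++(1-\lambda)^2(\|W''\|-t)^+\,\big|\,\mathcal G\big].
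\]
The two weights add up to at most $2$, which proves \eqref{hinge}. If all $\mu_i=0$, then \eqref{rep}
with $\lambda=1/2$ reads $Z=\EE[\frac54W'-\frac14W''\,|\,\mathcal G]$, and the last assertion
follows.~$\Box$

\vskip 0.2cm

The next lemma returns from \eqref{hinge} to tail probabilities. Its proof is the stopping argument of
Hoffmann-J{\o}rgensen (1974). The use of $\EE(\|W\|-t)^+$ as a substitute for the tail is also
borrowed: see Kwapie\'n and Woyczy\'nski (1992) and especially Bednorz and Tkocz (2020), who obtain
in this way a dilation $1+\epsilon$ and a factor of order $1/\epsilon$ in a comparison of symmetric sums.

\begin{lemma}
Let $X_1,\dots,X_n$ be independent with $\|X_i\|\le L$, let $W$ be their sum, and let $t>0$. If
$p=\PP(\|W\|>t)\le1/25$, then
\[
\EE(\|W\|-t)^+\le12(L+t)p.
\]
\end{lemma}

\noindent{\it Proof}~~Let $(X_i^*)$ be an independent copy of $(X_i)$, with sum $W^*$. Put
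$\hat W_k=\sum_{i\le k}(X_i-X_i^*)$ and $h=\EE(\|\hat W_n\|-2t)^+$, and let $\tau$ be the first $k$
with $\|\hat W_k\|>2t$. By L\'evy's inequality, $\PP(\tau\le n)\le4p$. On $\{\tau=k\}$,
\[
\|\hat W_n\|-2t\le2L+\|\hat W_n-\hat W_k\|.
\]
The last norm is independent of $\{\tau=k\}$, and by Jensen's inequality its mean is at most
$\EE\|\hat W_n\|\le2t+h$. Thus $h\le4p(2L+2t+h)$, that is, $h\le8p(L+t)/(1-4p)$. Restricting to the
event $\{\|W^*\|\le t\}$ shows that $(1-p)\EE(\|W\|-3t)^+\le h$. Consequently
\[
\EE(\|W\|-t)^+\le2tp+\frac{8p(L+t)}{(1-p)(1-4p)}\le12(L+t)p.\qquad\Box
\]

The last lemma is needed only for \eqref{near}. It uses Poissonization, a device whose application to
sums of random vectors goes back to Le Cam (1970).

\begin{lemma}
In Lemma 2.2, suppose that the pairs are i.i.d.\ and that $X_1$ is bounded with mean zero. Let $N$ be an
independent Poisson random variable with mean $n$, and put $c=\EE\min(N,n)/n$ and $\Theta=\max(N,n)/n$.
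Then
\[
\EE\Phi(cZ)\le\EE\Phi(\Theta W)
\]
for every continuous convex function $\Phi:\BB\to[0,\infty)$.
\end{lemma}

\noindent{\it Proof}~~Extend the pairs to an infinite i.i.d.\ sequence independent of $N$. Put
$W_j=\sum_{i\le j}X_i$, $v=\EE(\alpha_1X_1)$, and
\[
Y=\sum_{i\le N}\alpha_iX_i-nv=\sum_{i\le N}(\alpha_iX_i-v)+(N-n)v.
\]
The conditional mean of $\alpha_iX_i-v$ given $Z$ is $Z/n$ for $i\le n$, by exchangeability, and is $0$
for $i>n$. Hence $\EE[Y\,|\,Z]=\sum_{i\le n}\PP(N\ge i)Z/n=cZ$.

Let $\eta_i=I\{\omega_i\le\alpha_i\}$, where the $\omega_i$ are uniform on $[0,1]$ and independent of
each other and of everything else. By the splitting property of the Poisson distribution,
\[
Y_1=\sum_{i\le N}\eta_iX_i-nv\quad\mbox{and}\quad Y_0=\sum_{i\le N}(1-\eta_i)X_i+nv
\]
are independent. Moreover $\EE Y_0=0$, $Y_1+Y_0=W_N$, and $Y$ is the conditional mean of $Y_1$ given $N$
and all the pairs. Three applications of Jensen's inequality give
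\[
\EE\Phi(cZ)\le\EE\Phi(Y)\le\EE\Phi(Y_1)\le\EE\Phi(W_N).
\]
Finally, $W_j=\EE[W_n\,|\,W_j]$ for $j\le n$, and $W_j=(j/n)\EE[W_n\,|\,W_j]$ for $j>n$. Conditioning on
$N$ and using Jensen's inequality again yields $\EE\Phi(W_N)\le\EE\Phi(\Theta W_n)$.~$\Box$

\vskip 0.3cm

Put $w(0)=0$ and $w(x)=(\psi/\varphi)(\psi^{-1}(\|x\|))$ for $x\ne0$. By \eqref{adm},
\begin{equation}\label{w}
x=w(x)J(x),\qquad\mbox{and}\qquad
\|x\|\le b_n\iff\|J(x)\|\le a_n\ \Longrightarrow\ 0\le w(x)\le b_n/a_n.
\end{equation}

\noindent{\it Proof of Theorem 1.1}~~By monotone convergence it is enough to treat indices $n\le N$ for
a fixed integer $N$. The map $J$ is odd and $(V_i)$ has the law of $(R_iV_i)$. After conditioning, we may
therefore assume that $V_i=R_ix_i$ and $T_i=R_iy_i$, where $x_i$ is nonrandom and $y_i=J(x_i)$. Let $E$
be the event that $\|U_n\|>t_na_n$ for some $n\le N$.

Suppose first that $t_n\le1$ and $\|x_i\|>b_n$ for some $i\le n\le N$. Then $\|y_i\|>t_na_n$, so
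$\PP(E)\ge1/2$ by L\'evy's inequality, and there is nothing to prove.

In the remaining case, $A_n\neq\emptyset$ implies $\max_{i\le n}\|x_i\|\le b_n$. Choose a permutation
$\pi$ with $w(x_{\pi(1)})\ge\dots\ge w(x_{\pi(N)})$, and put
\[
U_{n,j}=\sum_{l\le j,\ \pi(l)\le n}R_{\pi(l)}y_{\pi(l)},\qquad 0\le j\le N.
\]
On $A_n$, \eqref{w} gives
\[
S_n=\int_0^{b_n/a_n}\sum_{i\le n}R_iy_iI\{w(x_i)>u\}\,du.
\]
For each $u$ the integrand is one of the $U_{n,j}$. So $A_n$ implies that $\|U_{n,j}\|>t_na_n$ for some
$j$. Let $\tau$ be the least $j$ for which this inequality holds for some $n\le N$. Then
$\bigcup_{n\le N}A_n\subseteq\{\tau\le N\}$.

We now use L\'evy's reflection. Reversing the signs $R_{\pi(l)}$, $l>j$, preserves both the probability
and the event $\{\tau=j\}$. For every $n$, the vector $U_{n,j}$ is the midpoint of the values of $U_n$
before and after the reversal. Hence at least one of any two sign sequences in $\{\tau=j\}$ that are
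paired in this way lies in $E$. Thus $\PP(\tau=j)\le2\PP(\{\tau=j\}\cap E)$, and summing over $j$ proves
\eqref{unif}. To get \eqref{sym}, take $t_n=t$ and $t_k=\infty$ for $k\ne n$.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.2}~~Put
\[
X_i=\frac{T_i}{a_n}I\{\|V_i\|\le b_n\},\qquad
\alpha_i=\frac{a_n}{b_n}w(V_i)I\{\|V_i\|\le b_n\},\qquad
Z_k=\sum_{i\le k}\big(\alpha_iX_i-\EE(\alpha_iX_i)\big),
\]
and $W=\sum_{i\le n}X_i$. By \eqref{w} we have $\|X_i\|\le1$, $\EE X_i=\mu_i$, $0\le\alpha_i\le1$, and
$\alpha_iX_i=V_iI\{\|V_i\|\le b_n\}/b_n$. Therefore
\begin{equation}\label{ident}
W=U_n/a_n\quad\mbox{and}\quad D_n=\max_{k\le n}\|Z_k\|\qquad\mbox{on}~\{M_n\le b_n\}.
\end{equation}
In each part let $\Pi$ denote the expression in braces. We may assume that $\Pi<1/40$, since otherwise
the bound is at least $1$.

Part {\bf (i)}. By \eqref{ident}, $\PP(\|W\|>t)\le\Pi$. Lemmas 2.3 and 2.2 give
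\begin{equation}\label{two}
\EE(\|W\|-t)^+\le12(1+t)\Pi,\qquad \EE\big(\|Z_n\|-\kappa(t,m,\rho)\big)^+\le24(1+t)\Pi.
\end{equation}
By \eqref{doob} with $s=\epsilon(1+t)$ and by \eqref{ident}, the left-hand side of \eqref{gen} is at most
$24\Pi/\epsilon+\PP(M_n>b_n)\le25\Pi/\epsilon$.

Part {\bf (ii)}. The $\mu_i$ are now equal, so $\rho=m\le\EE\|W\|\le t+12(1+t)\Pi$ by \eqref{two}. Hence
$\kappa(t,m,\rho)\le3t+12(1+t)\Pi$, and \eqref{two} yields $\EE(\|Z_n\|-3t)^+\le36(1+t)\Pi$. As in Part
(i), the left-hand side of \eqref{iid} is at most $37\Pi/\epsilon$.

Part {\bf (iii)}. Define $\bar W$ and $\bar Z_k$ like $W$ and $Z_k$, with the same $\alpha_i$ and with
$X_i$ replaced by $X_i-\mu_1$, which has norm at most $2$. Then
\[
Z_k=\bar Z_k+\mu_1\sum_{i\le k}(\alpha_i-\EE\alpha_i),\qquad\|\mu_1\|=m/n.
\]
The maximal form of Hoeffding's (1963) inequality for independent $[0,1]$-valued variables states that
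\begin{equation}\label{hoef}
\PP\Big(\max_{k\le n}\Big|\sum_{i\le k}(\alpha_i-\EE\alpha_i)\Big|>y\sqrt n\Big)\le2e^{-2y^2}.
\end{equation}

Let $p=\PP(\|\bar W\|>t)$, $q=e^{-n\epsilon^2/100}$, and $\delta=\epsilon/4$. Then $p+q\le\Pi$ by
\eqref{ident}, and $q<1/40$ implies $n\delta^2\ge1$. In the notation of Lemma 2.4,
$\EE(N-n)^+=\EE(n-N)^+\le\sqrt n/2\le n\delta/2$. It follows that
\[
c\ge1-\delta/2\ge7/8,\qquad\EE\Theta\le9/8,\qquad(1+\delta)/c\le1+2\delta.
\]
The Cauchy--Schwarz inequality and the Chernoff bound $\PP(N>(1+\delta)n)\le e^{-n\delta^2/3}$ give
\[
\EE(\Theta-1-\delta)^+\le n^{-1/2}e^{-n\delta^2/6}\le q.
\]
Apply Lemma 2.4 with $\Phi(x)=(\|x\|-(1+\delta)t)^+$, and then Lemma 2.3 with $L=2$:
\begin{align*}
\EE\big(c\|\bar Z_n\|-(1+\delta)t\big)^+
&\le\EE\Theta\cdot\EE(\|\bar W\|-t)^++t\,\EE(\Theta-1-\delta)^+\\
&\le\tfrac{27}{2}(2+t)p+tq\le14(2+t)\Pi.
\end{align*}
Dividing by $c$, we get $\EE(\|\bar Z_n\|-(1+2\delta)t)^+\le16(2+t)\Pi$. Since
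$(1+2\delta)t+2\delta(2+t)=t+\epsilon(1+t)$, inequality \eqref{doob} with $s=2\delta(2+t)$ gives
\[
\PP\Big(\max_{k\le n}\|\bar Z_k\|>t+\epsilon(1+t)\Big)\le32\Pi/\epsilon.
\]
Together with \eqref{ident} and \eqref{hoef}, this bounds the left-hand side of \eqref{near} by
$33\Pi/\epsilon+2e^{-2y^2}$.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.3}~~Since $J$ is a bijection, an example is specified by the variables
$X_i=T_i/a_n$. For the power functions in Parts (i)--(iii),
\[
V_i/b_n=\alpha_iX_i,\qquad\mbox{where}~\alpha_i=\|X_i\|^\theta.
\]
Let $e_0,e_1,\dots$ be the unit vectors of $c_0$.

Part {\bf (i)}. Take $n=2$, $t=1/2$, $X_1=R_1$, and $X_2=R_2/2$. Then $M_2=b_2$ and
$|S_2|/b_2\ge1-2^{-1-\theta}>t$, whereas $\PP(|U_2|>ta_2)=1/2$. For $t>1$ take $n=1$ and $X_1=tR_1$. Then
$|S_1|=t^{1+\theta}b_1>tb_1$, whereas $|U_1|=ta_1$.

Part {\bf (ii)}. Let $0<\delta<1$ and $n=3k$, where $k$ is so large that $h=(2t+\rho)/k\le1$. Let
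$(\xi_i,\eta_i)$, $i\le n$, be independent pairs in $\mathbb R\times\{0,1\}$ with the following laws.
\begin{itemize}
\item For $i\le k$, $\xi_i$ equals $(t+m)/k$ with probability $(t-m)/(2t)$ and equals $-(t-m)/k$
otherwise, so that $\EE\xi_i=0$. If $\xi_i<0$ then $\eta_i=1$, while $\PP(\eta_i=1\,|\,\xi_i>0)=\delta$.
\item For $k<i\le2k$, $\xi_i=-(\rho+m)/(2k)$ and $\PP(\eta_i=1)=1-\delta$.
\item For $2k<i\le3k$, $\xi_i=(\rho-m)/(2k)$ and $\PP(\eta_i=1)=\delta$.
\end{itemize}
Put $X_i=\xi_ie_0+\eta_iR_ie_i$. Since $|\xi_i|\le h$, we have $\|X_i\|\le1$, and so $M_n\le b_n$. The
means $\mu_i=(\EE\xi_i)e_0$ give the prescribed values of $m$ and $\rho$. Also $|\sum_i\xi_i|\le t$ and
$t\ge1$, so $\|U_n\|\le ta_n$. Thus the right-hand side of \eqref{gen} is zero.

With positive probability, $\xi_i>0$ and $\eta_i=1$ throughout the first group, $\eta_i=0$ throughout the
second, and $\eta_i=1$ throughout the third. On this event,
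\[
\sum_{i=1}^n\big(\eta_i\xi_i-\EE(\eta_i\xi_i)\big)=t+m+(1-\delta)\Big(\frac{t^2-m^2}{2t}+\rho\Big),
\]
which tends to $\kappa(t,m,\rho)$ as $\delta\to0$. Since $|\alpha_i-\eta_i|\le h^\theta$, this sum differs
from the $e_0$-coordinate of $(S_n-\EE S_n)/b_n$ by at most $6kh^{1+\theta}$, which tends to $0$ as
$k\to\infty$. Hence $\PP(D_n>\kappa')>0$ for small $\delta$ and large $k$.

Part {\bf (iii)}. Let $n\ge3$ and $0<\delta\le1/2$, and let $d\ge\delta^{-3}$ be an integer. Take
independent variables $\zeta_i,\eta_i,G_i$, $i\le n$, where $\zeta_i$ and $\eta_i$ are Bernoulli with means
$\delta$ and $1-1/n$, and $G_i$ is uniform on $\{1,\dots,d\}$. Put
\[
\xi_i=\zeta_i-1/n,\qquad X_i=\xi_ie_0+\eta_ie_{G_i}.
\]
Then $\|X_i\|\le1$. Moreover $\|\sum_iX_i\|\le1$ unless three of the $\zeta_i$ equal $1$ or two of the
$G_i$ coincide. Hence $\PP(\|U_n\|>a_n)\le2n^3\delta^3$.

The event that $\zeta_i=\eta_i=1$ for $i\le2$ and $\zeta_i=\eta_i=0$ for $i>2$ has probability at least
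$c(n)\delta^2$, where $c(n)>0$ depends only on $n$. On this event,
$\sum_i\alpha_i\xi_i\ge2-2/n-n^{-\theta}$. Also
$n\EE(\alpha_1\xi_1)\le n\delta-\EE\alpha_1\le n\delta-1+1/n$. Therefore
\[
\PP\big(D_n\ge3-3/n-n^{-\theta}-n\delta\big)\ge c(n)\delta^2.
\]
It remains to take $n$ large and then $\delta$ small.

Part {\bf (iv)}. Take $n=s_1=1$ and $t=1/2$. For an integer $d\ge2$ put
\[
p_1=\tfrac12-12\epsilon,\qquad p_2=\tfrac12+4\epsilon,\qquad
h=\tfrac12-\frac{p_1}{dp_2}\in(0,\tfrac12),\qquad f=e_1+\dots+e_d.
\]
Let $T_1$ take each value $e_j-f/2$, $1\le j\le d$, with probability $p_1/d$, the value $hf$ with
probability $p_2$, and the value $-f$ with probability $8\epsilon$. Then $\EE T_1=0$ and $\|T_1\|\le1$.

Let $\varphi(s)=s$ and $\psi(s)=s\chi(s)$, where $\chi$ is continuous and nondecreasing, equals $1/d$ on
$[0,h]$, and equals $1$ on $[1/2,\infty)$. This pair is admissible, and $a_1=b_1=1$, $m=\rho=0$. The
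expression in braces in \eqref{gen} equals $8\epsilon$, and the level there is $3/4+3\epsilon/2$. We have
$V_1=\chi(\|T_1\|)T_1$ and $\EE V_1=-(1-1/d)p_2hf$. When $T_1=e_j-f/2$, the $e_j$-coordinate gives
\[
D_1\ge\tfrac12+(1-1/d)p_2h,
\]
and this lower bound tends to $3/4+2\epsilon$ as $d\to\infty$. For large $d$, the left-hand side of
\eqref{gen} is thus at least $p_1\ge1/4$. The factor must therefore be at least $1/(32\epsilon)$.~$\Box$

\section{An application}

The comparison theorems of Li, Liang, and Rosalsky (2017a, 2017b) pass from a law of large numbers
for all symmetric i.i.d.\ sequences satisfying a tail condition to a law with another norming. Theorems
1.1 and 1.2 allow a comparison for one sequence at a time, which keeps track of limiting constants and of
rates of convergence. In this section $s_n=n$.

\begin{theorem}
{\rm (Comparison of constants and rates).} Let $(\varphi,\psi)$ be admissible and let $\{V_n;~n\ge1\}$ be
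independent $\BB$-valued random variables.

{\bf (i)}~~If the $V_n$ are symmetric and $\sum_n\PP(\|V_n\|>b_n)<\infty$, then
\[
\limsup_{n\to\infty}\frac{\|S_n\|}{b_n}\le\limsup_{n\to\infty}\frac{\|U_n\|}{a_n}\quad\mbox{a.s.}
\]

{\bf (ii)}~~If the $V_n$ are i.i.d.\ and $n$ is so large that $\PP(\|T_1\|\le a_n/2)\ge1/2$, then
\begin{equation}\label{rate}
\PP(D_n>5t)\le\frac{360}{t}\,\PP(\|U_n\|>ta_n),\qquad0<t\le1/4.
\end{equation}

{\bf (iii)}~~Let the $V_n$ be i.i.d., with $n\PP(\|V_1\|>b_n)\to0$ and $\|\beta_n\|/(a_n\sqrt n)\to0$. If
$\PP(\|U_n-\beta_n\|>ta_n)\to0$ for some $t>0$, then $\PP(D_n>t')\to0$ for every $t'>t$.
\end{theorem}

Inequality \eqref{rate} has no remainder and requires neither symmetry nor moments. It has the following
immediate consequence.

\begin{corollary}
Let $(\varphi,\psi)$ be admissible and let the $V_n$ be i.i.d. If $U_n/a_n\to0$ in probability, then
$D_n\to0$ in probability. Furthermore, for any weights $q_n\ge0$,
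\[
\sum_{n=1}^\infty q_n\PP(\|U_n\|>ta_n)<\infty~~\mbox{for all}~t>0\quad\Longrightarrow\quad
\sum_{n=1}^\infty q_n\PP(D_n>t)<\infty~~\mbox{for all}~t>0.
\]
\end{corollary}

\noindent{\it Proof of Theorem 3.1}~~Part {\bf (i)}. By the zero-one law, $\limsup_n\|U_n\|/a_n$ is a.s.\
equal to a constant $\Lambda$, which we may assume to be finite. Fix $t>\Lambda$ and apply \eqref{unif} with
$t_n=\infty$ for $n<N$ and $t_n=t$ for $n\ge N$. The right-hand side tends to $0$ as $N\to\infty$. Hence
a.s.\ only finitely many of the events $\{\|S_n\|>tb_n,~M_n\le b_n\}$ occur. Since $b_n\uparrow\infty$, the
Borel--Cantelli lemma shows that a.s.\ $M_n\le b_n$ for all large $n$. Thus $\limsup_n\|S_n\|/b_n\le t$
a.s., and we let $t\downarrow\Lambda$.

Part {\bf (ii)}. Let $(T_i^*)$ be an independent copy of $(T_i)$, with partial sums $U_n^*$. On
$\{M_n>b_n\}$ consider the first $i\le n$ with $\|T_i\|>a_n$. For this $i$, $\|T_i^*\|\le a_n/2$ with
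conditional probability at least $1/2$. Using L\'evy's inequality, we get
\[
\PP(M_n>b_n)\le2\PP\Big(\max_{i\le n}\|T_i-T_i^*\|>\frac{a_n}2\Big)
\le4\PP\Big(\|U_n-U_n^*\|>\frac{a_n}2\Big)\le8\PP(\|U_n\|>ta_n).
\]
Now \eqref{rate} follows from \eqref{iid} with $\epsilon=t$, because $3t+t(1+t)\le5t$.

Part {\bf (iii)}. Choose $\epsilon\in(0,1]$ with $t+\epsilon(1+t)<t'$. Since
$m/\sqrt n=\|\beta_n\|/(a_n\sqrt n)\to0$, inequality \eqref{near} gives
$\limsup_n\PP(D_n>t')\le2e^{-2y^2}$ for every $y>0$. Let $y\to\infty$.~$\Box$

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Bednorz, W., and Tkocz, T. 2020. Stochastic dominance and weak concentration for sums of
independent symmetric random vectors. {\it Int. Math. Res. Not.} {\bf 2020}(23):8997-9010.

\item Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables.
{\it J. Amer. Statist. Assoc.} {\bf 58}:13-30.

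\item Hoffmann-J{\o}rgensen, J. 1974. Sums of independent Banach space valued random variables.
{\it Studia Math.} {\bf 52}:159-186.

\item Kahane, J.-P. 1985. {\it Some Random Series of Functions, 2nd ed.} Cambridge Univ. Press, Cambridge.

\item Khribch, E. M., and Ch\'erief-Abdellatif, B.-E. 2026. Convex order under a tail envelope.
arXiv:2612.04017.

\item Kwapie\'n, S., and Woyczy\'nski, W. A. 1992. {\it Random Series and Stochastic Integrals: Single and
Multiple.} Birkh\"auser, Boston.

\item Le Cam, L. 1970. Remarques sur le th\'eor\`eme limite central dans les espaces localement convexes.
In {\it Les Probabilit\'es sur les Structures Alg\'ebriques}, 233-249. CNRS, Paris.

\item Ledoux, M., and Talagrand, M. 1991. {\it Probability in Banach Spaces: Isoperimetry and Processes.}
Springer-Verlag, Berlin.

\item Li, D., and Liang, H.-Y. 2015. A comparison theorem for the law of large numbers in Banach spaces.
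arXiv:1506.07596.

\item Li, D., Liang, H.-Y., and Rosalsky, A. 2017a. A probability inequality for sums of independent Banach
space valued random variables. arXiv:1703.07868.

\item Li, D., Liang, H.-Y., and Rosalsky, A. 2017b. An extension of Feller's strong law of large numbers.
arXiv:1703.08512.

\item Montgomery-Smith, S. J. 1993. Comparison of sums of independent identically distributed random
variables. arXiv:math/9310214.

\end{enumerate}

\end{document}
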